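# A Constraint Demotion Learner with Subquadratically Many Errors on Random Data

Claude

*Autonomous unpublished manuscript*

Boersma (2009) proved that Error-Driven Constraint Demotion (EDCD) with permuting ties finds a correct hierarchy of $N$ constraints after at most $N(N-1)/2$ errors. This article lowers the exponent for randomly drawn data. If fully structured data, with explicitly listed tableaux, are drawn independently from any fixed distribution over a language generated by a total ranking, then a learner with polynomial memory and polynomial time per datum can get by with $O(N^{3/2}\log N)$ expected errors over her entire, infinite run. Her error rate around time $t$ is $O(N/t)$, which is optimal. On arbitrarily ordered data she keeps the quadratic bound, up to a factor $1+\delta$ and a lower-order term. Unlike EDCD, she stores some data, keeps a clock, and spreads a long computation over the time between errors.

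*Keywords:* learnability, Optimality Theory, error bounds, convergence times

## 1 The Goal: Few Errors and Little Work per Datum

In Optimality Theory (OT; Prince and Smolensky 1993/2004), a total ranking of $N\ge2$ constraints chooses between two candidates by consulting the highest constraint that distinguishes them. The smallest example is (1), which I call the *duel* between $C_i$ and $C_j$ (for $i<j$). No other constraints are violated.

(1) *A duel*

| | $C_i$ | $C_j$ |
|---|---|---|
| $o_1$ | | * |
| $o_2$ | * | |

A learner who hears $o_1$ knows that $C_i\gg C_j$. A larger tableau typically tells her only that one or another of several constraints outranks certain others, and she must go on producing outputs without knowing which.

Throughout this article, the language is generated by an unknown total ranking, the *target*. Each input has exactly one optimal candidate, its *winner*, and the other candidates are its *losers*. There may be countably many inputs, but each comes with an explicit tableau of size at most $\ell$. A *datum* is a tableau together with its winner. In each *trial*, the learner sees a tableau, produces an output, and is then told the winner. She makes an *error* if her output is not the winner. An *environment* is a probability distribution $\mu$ over the inputs, unknown to the learner, from which the trials are drawn independently. Inputs of probability zero are not counted as part of the language.

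I call a learner *fast* if her memory and her computing time in every trial are bounded by a polynomial in $N$ and $\ell$, apart from the upkeep of a fixed number of counters, which have $O(\log t)$ bits at trial $t$. She may draw uniformly random integers. The goal is a fast learner who makes few errors altogether, in every environment. Theorem (5) provides one with $O(N^{3/2}\log N)$ expected errors. Logarithms are to base 2 unless marked otherwise.

## 2 Algorithms That Reach Half of the Goal

EDCD (Tesar 1995, Tesar and Smolensky 1998, 2000) maintains a *stratified hierarchy*, an ordered partition of the constraints. A *total refinement* of such a hierarchy orders the constraints within each stratum. In Boersma's Variationist EDCD, the learner produces her output with a random total refinement. After an error, she finds the highest stratum containing a constraint that prefers the winner to her output. The constraints that prefer her output move to just below that stratum, unless they are already below it. The result to be improved is (2).

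(2) THEOREM (Boersma 2009, sections 7–8, building on Tesar and Smolensky). Started from a single stratum, Variationist EDCD makes at most $N(N-1)/2$ errors on any sequence of data from the language. In every environment it reaches, with probability 1, the *target stratified hierarchy*: the hierarchy whose total refinements all generate the language and which places every constraint as high as this allows.

Boersma states convergence in probability. This amounts to the same thing here, because the target stratified hierarchy is never left once it is reached.

Variationist EDCD is fast, but its error bound is quadratic. Riggle's (2008, 2010) learner has the opposite virtue. It follows a vote among all rankings compatible with the past data, and makes fewer than $N\log N$ errors. However, counting these rankings is #P-complete. Riggle proposes sampling them instead, but I know of no polynomial-time sampler with the required guarantee for arbitrary tableaux. Sampling does work if all tableaux are duels (Goldman, Rivest, and Schapire 1993; see Alon, Moran, and Moran 2026 for recent work on that case).

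A third approach is statistical. Riggle (2009) shows that rankings have Vapnik-Chervonenkis dimension $N-1$ on winner-loser pairs. Results of this type bound the error rate of a learner who remembers all her data. But rates of order $1/t$ have an infinite sum, so such results do not by themselves bound the total number of errors.

## 3 The Problem: Random Data Do Not Help EDCD

Error bounds for constraint demotion are known to be attained on suitably ordered data (see Magri 2012). Drawing the data at random does not remove the difficulty.

(3) PROPOSITION. There are environments in which the expected number of errors of Variationist EDCD is arbitrarily close to $N(N-1)/2$.

*Proof.* Take the target $C_1\gg\dots\gg C_N$, and list all duels in the order $(1,2),(1,3),\dots,(1,N),(2,3),\dots$. Give the $k$th duel a probability proportional to $\eta^k$, for a small $\eta>0$.

Suppose that the errors so far have been on exactly the duels preceding $(i,j)$, in order. Then the learner gets all those duels right, while $C_i$ and $C_j$ are tied in stratum $i$. She errs on $(i,j)$ with probability $1/2$ whenever it is presented. Her next error therefore falls on $(i,j)$ with probability at least
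$$\frac{1/2}{1/2+\eta/(1-\eta)},$$
and it moves $C_j$ to stratum $i+1$. As $\eta\to0$, the probability that she errs once on every duel tends to 1. ∎

Remembering the data is not enough either. Suppose that the learner recomputes her hierarchy from all past data by Recursive Constraint Demotion (RCD), and again uses permuting ties. With probability tending to 1, the duels make their first appearances in the listed order. Each then arrives while its two constraints are tied, so the expected number of errors approaches $N(N-1)/4$.

## 4 How Much Can Be Gained?

Two standard arguments limit what any learner can achieve, fast or not.

(4) PROPOSITION.

a. For every learner, some language and environment cause $\Omega(N\log N)$ expected errors.

b. For every learner and every $t\ge N$, some language and environment cause at least $\lfloor N/2\rfloor/10$ expected errors in trials $t,\dots,2t$.

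*Proof.* For (a), construct the target by inserting $C_2,\dots,C_N$ one by one. Place $C_j$ in one of the first $2^{\lfloor\log j\rfloor}$ available positions by binary search, deciding each comparison with a fair coin. This defines $\sum_j\lfloor\log j\rfloor$ duels. The identity of the $k$th duel depends only on the first $k-1$ coins, and its winner is given by the $k$th coin. Give the $k$th duel a probability proportional to $\eta^k$. For small $\eta$, the first appearances are in order with probability at least $1/2$, independently of the coins. In that event, each first appearance causes an error with probability $1/2$. Averaging over the coins gives the claim.

For (b), take $\lfloor N/2\rfloor$ duels on disjoint pairs of constraints, with independent random winners. Give each probability $1/t$, and give the remaining probability to an input with a single candidate. Each duel first appears in trials $t,\dots,2t$ with probability at least $e^{-1}(1-e^{-1})>1/5$, and then causes an error with probability $1/2$. ∎

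## 5 The Cause of the Problem

In the environment of (3), successive errors lie far apart, and EDCD does nothing in the intervals. This is typical of what a random environment must do to cause many errors. As section 7.3 shows, a learner can hold her expected errors to $O(N)$ each time the number of trials doubles. To cause many more than $N^{3/2}$ errors, the environment must therefore drag the process out for exponentially long.

That time can be used for computation. It does not suffice for inspecting all $N!$ rankings, but it does suffice for inspecting all sequences of about $\sqrt N$ constraints. The main step below is a demotion rule that turns information about such short sequences into an error bound for the whole ranking.

## 6 The Solution

I call the resulting learner *Patient CD*.

(5) THEOREM. Fix $\delta>0$. In the setting of section 1, Patient CD is a fast randomized learner with the following properties. The implied constants depend only on $\delta$.

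a. In every environment, her expected total number of errors is $O(N^{3/2}\log N)$.

b. In every environment and for every $t$, her expected number of errors in trials $t,\dots,2t$ is $O(N)$.

c. On every sequence of data from the language, and for all her random choices, she makes at most $(1+\delta)N(N-1)/2+O(N^{3/2}\log N)$ errors.

d. Each of her outputs is optimal under some total ranking. In every environment, she maintains a stratified hierarchy that reaches the target stratified hierarchy with probability 1.

The improvements are (a) and (b). Parts (c) and (d) carry over the guarantees of Variationist EDCD, which is one of the learner's three components. I now describe the other two.

### 6.1 Block Demotion

A *comparison* is an ordered pair of candidates with different violation patterns. All that matters about it is which candidate, if either, each constraint prefers, so there are fewer than $3^N$ kinds. A constraint is *active* in a comparison if it has a preference. A sequence of constraints is *awake* if it contains an active constraint, and its *verdict* is then the preference of its first active constraint. A verdict is *right* if it agrees with that of the target, and *wrong* otherwise.

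Fix an integer $h$ with $1\le h\le N$, and put
$$S=\lceil N/h\rceil,\qquad K=\lceil 2\log_{3/2}N\rceil,\qquad Q=(S-1)N(K+1)+hK .$$
Thus $Q=O(N^2\log N/h)$. A *block* is a sequence of $2h$ constraints, with repetitions allowed.

Block Demotion has strata $1,\dots,S$, numbered from the top. Every constraint starts in stratum 1 with a *debt* of 0. Every stratum has its own *weight* for each of the $N^{2h}$ blocks, initially 1. This includes blocks whose constraints currently lie in other strata.

The *home* of a comparison is the highest stratum that contains an active constraint. The comparison is *admissible* if, under the weights of its home, the wrong awake blocks carry at least a third of the total weight of the awake blocks. This includes the case where that total is zero.

(6) *Update on an admissible comparison with home $s$*

1. In the weights of stratum $s$, set every wrong awake block to 0, and multiply every right awake block by $3/2$.
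2. If $s<S$:
   - 2a. Divide one unit of debt equally among the active constraints in stratum $s$.
   - 2b. Move every constraint whose debt has reached at least $K$ to stratum $s+1$, and reset its debt to 0.

Step 2a charges the winner-preferring constraints as well. The strata here serve only to select the weights that will be consulted.

There are too many blocks to consult during a trial, so the weights are summarized by a few total rankings.

(7) *Drawing a ranking from the weights of a stratum*

1. Start with an empty list.
2. As long as some block of positive weight contains an unlisted constraint:
   - 2a. Draw one such block, with probability proportional to its weight.
   - 2b. Go through the block in order, appending each constraint not yet listed.
3. Append any remaining constraints in a fixed order.

Let $m$ be the least odd integer with $m\ge18\ln\big(3^NN^2(Q+1)\big)$, so that $m=O(N)$. A *committee* for a stratum consists of $m$ independent rankings drawn by (7).

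(8) *Learning procedure of Block Demotion*

1. Draw a committee for every stratum.
2. In each trial, until an error occurs:
   - 2a. List the candidates that are optimal under some total ranking, one for each violation pattern.
   - 2b. Compare the first with the second, the survivor with the third, and so on. Decide each comparison by the majority verdict of the committee of its home.
   - 2c. Produce the last survivor.
3. After an error, take the comparison in which the winner was eliminated.
   - 3a. If this is error number $Q+1$, declare *failure* and stop.
   - 3b. Otherwise, apply (6) if the comparison is admissible, and in either case return to step 1.

Step 2a takes polynomial time, since RCD decides whether some ranking makes a given candidate optimal (Tesar and Smolensky 2000). The winner is always on the list. The comparison in step 3 therefore exists, its right verdict is known, and the committee's verdict on it was wrong.

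### 6.2 The Sieve

The second component is a version of RCD that forgets most of its data. Let $P$ be a set of constraints, and let $C\notin P$. A datum *bars $C$ after $P$* if it has a loser such that $C$ prefers that loser to the winner, while no member of $P$ prefers the winner to that loser. A datum that bars $C$ after $P$ also bars $C$ after every subset of $P$.

(9) *Building a hierarchy from stored data $Z$ and batches $F_1,\dots,F_N$*

1. Put $P_0=\emptyset$.
2. For $j=1,\dots,N$:
   - 2a. Let stratum $j$ consist of the constraints outside $P_{j-1}$ that no datum in $Z$ or $F_j$ bars after $P_{j-1}$.
   - 2b. Let $P_j$ be the union of $P_{j-1}$ and stratum $j$.

The batches need not be stored, because it suffices to mark the barred constraints as the data go by. A datum *objects to* a hierarchy $H$ if, for some $j$, it bars a member of stratum $j$ after the union of the higher strata. Let $\mathrm{bad}(H)$ be the set of inputs whose data object to $H$. Given a datum, membership can be tested in polynomial time.

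The following procedure reads $4n$ successive data, where $n=Nr$ for an integer $r\ge1$.

(10) *Learning procedure of the Sieve*

1. Build $H_0$ by (9), with no stored data and $N$ fresh batches of $r$ data each.
2. Of the next $n$ data, store as $Z_1$ those that object to $H_0$, keeping only the first $N^3$.
3. Build $H_1$ from $Z_1$ and $N$ fresh batches of $r$ data each. Fix total refinements $\pi_0$ of $H_0$ and $\pi_1$ of $H_1$.
4. Of the next $n$ data, store as $Z_2$ those on which $\pi_0$ and $\pi_1$ produce different outputs, keeping only the first $N^3$.
5. Build $H_2$ from $Z_2$, with empty batches, and fix a total refinement $\pi_2$.

The resulting *sieve grammar* produces the common output of $\pi_0$ and $\pi_1$ if they agree, and the output of $\pi_2$ otherwise. Ties between candidates with identical violations are broken by their order in the tableau.

Let *epoch* $j\ge0$ consist of the $2^j$ trials $2^j,\dots,2^{j+1}-1$. Throughout epoch $j$, the Sieve uses the grammar obtained by running (10) on the data of epoch $j-1$, with $r=\lfloor 2^{j-1}/(4N)\rfloor$. As long as this value is 0, it uses a fixed ranking instead.

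### 6.3 Putting the Components Together

Block Demotion produces its outputs quickly, but updating and drawing committees take long. Patient CD carries out these tasks at the rate of one elementary step per trial. While this is going on, Block Demotion is *busy* and ignores the data. Otherwise it is *ready*.

(11) *Learning procedure of Patient CD*, with $h=\lceil\sqrt N\rceil$ and $\lambda=\lceil2/\delta\rceil$

1. Obtain proposed outputs from three advisers:
   - 1a. The first is Block Demotion if it is ready, and the Sieve if Block Demotion is busy.
   - 1b. The second is the Sieve.
   - 1c. The third is Variationist EDCD.
2. Let $a,b,d$ be the numbers of wrong proposals by the three advisers so far in the current epoch. Give the advisers the scores $\lambda a,\lambda b,d$. Follow the one with the lowest score, breaking ties in the order listed.
3. Pass the winner to the components. Each learns as though its own proposal had been used.
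4. If Block Demotion declares failure, follow only Variationist EDCD from then on.

## 7 The Proof

### 7.1 The Number of Updates

The convergence proof for EDCD rests on the fact that no constraint is ever demoted too far. Block Demotion can demote constraints too far. What saves it is that few of them get past any one stratum, so that the blocks of the next stratum have room to include them.

(12) LEMMA. Any sequence of updates (6), each on a comparison that is admissible at the time, has length at most $Q$.

*Proof.* First, the total weight in a stratum never increases. If the awake blocks have total weight $W$, the right ones have at most $2W/3$ before the update and at most $W$ afterward, while the wrong ones drop to zero. Hence no block ever has weight above $N^{2h}$.

Fix a finite sequence of updates. Let $T_s$ be the set of constraints that are among the top $sh$ of the target and that occupy stratum $s$ at some moment in the sequence. Let $n_s$ be the number of updates with home $s$ in which some member of $T_s$ is active.

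Consider one of these $n_s$ updates, and let $C$ be the active constraint that the target ranks highest. It is ranked at least as high as a member of $T_s$, so it is among the top $sh$. Since the home is $s$, it currently lies in stratum $s$ or a lower one. Constraints descend one stratum at a time, so it has occupied stratum $s$. Thus $C\in T_s$. It follows that the members of $T_s$, listed in target order, give the right verdict in every update with home $s$ in which this list is awake.

Suppose that $1\le|T_s|\le2h$. Pad the list to a block by repeating its last member. In stratum $s$ this block is never set to zero, and it ends with weight $(3/2)^{n_s}\le N^{2h}$. Hence
$$n_s\le hK,$$
which also holds if $T_s$ is empty. While in stratum $s$, the members of $T_s$ receive debt only in these $n_s$ updates, and together they receive at most one unit in each. Leaving the stratum requires a debt of at least $K$. So at most $h$ members of $T_s$ ever leave stratum $s$.

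Now $|T_1|\le h$. For $s<S$, a member of $T_{s+1}$ either is a member of $T_s$ that has left stratum $s$, or has one of the $h$ target positions $sh+1,\dots,(s+1)h$. By induction, $|T_s|\le2h$ and $n_s\le hK$ for all $s\le S$.

It remains to count all updates. For $s<S$, every update with home $s$ hands out one unit of debt, and each constraint receives less than $K+1$ units while in stratum $s$. There are therefore at most $N(K+1)$ such updates. Since $Sh\ge N$, the set $T_S$ contains every constraint that reaches stratum $S$, so the number of updates with home $S$ is $n_S\le hK$. The total is at most $Q$. ∎

### 7.2 The Committees

(13) LEMMA. On any sequence of data from the language, even an adaptively chosen one, Block Demotion declares failure with probability at most $1/N^2$. It uses polynomial memory. It has at most $Q+1$ busy periods, each of at most $\tau=N^{O(h)}$ steps.

*Proof.* Fix a state of the algorithm and a comparison whose awake blocks have positive total weight in its home. Run (7) with the weights of that home. Until an awake block is drawn, no active constraint is listed, so all awake blocks of positive weight remain eligible. Step 2 therefore cannot end before one of them is drawn, and the first one drawn is distributed in proportion to weight among the awake blocks. Its first active constraint becomes the highest active constraint in the ranking. The probability that the ranking gives the wrong verdict thus equals the share of the awake weight carried by wrong blocks.

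For an inadmissible comparison, this probability is below $1/3$. Hoeffding's (1963) inequality says that the mean of $m$ independent variables with values in $[0,1]$ exceeds its expectation by $\gamma$ or more with probability at most $e^{-2m\gamma^2}$. With $\gamma=1/6$, the committee's majority is wrong with probability at most $e^{-m/18}$. Summing over the kinds of comparisons, the probability that freshly drawn committees are wrong on any inadmissible comparison is at most
$$3^Ne^{-m/18}\le\frac1{N^2(Q+1)},$$
whatever has happened before.

Committees are drawn at most $Q+1$ times. Except with probability $1/N^2$, then, every error supplies an admissible comparison. In that event, $Q+1$ errors would permit $Q+1$ updates, contrary to (12).

As for resources, the weights need not be stored. It suffices to keep the at most $Q$ comparisons used in updates, with their homes and right verdicts. The weight of a block in stratum $s$ is 0 if the block is wrong on a stored comparison with home $s$. Otherwise it is $(3/2)^k$, where $k$ counts the stored comparisons with home $s$ on which it is awake. After multiplication by $2^Q$, all weights are integers of polynomial length. Debts are bounded fractions with denominator dividing $N!$. One pass through the blocks tests admissibility, and two passes perform a weighted draw. A busy period involves at most $SmN$ draws, so it takes $N^{2h}\cdot\mathrm{poly}(N)$ steps in polynomial memory. ∎

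### 7.3 The Error Rate of the Sieve

(14) LEMMA. Let $H$ be built by (9) from data of the language.

a. Every constraint is placed, and every total refinement of $H$ produces the winner for every input outside $\mathrm{bad}(H)$.

b. If $Z$ is fixed and the batches consist of $r$ independent draws from $\mu$ each, then $\mathbb E\,\mu(\mathrm{bad}(H))\le N^3/n$, where $n=Nr$.

c. Fix the batches and a set $R$ of inputs. Draw $n$ independent data from $\mu$, and let $Z$ consist of the first $N^3$ that lie in $R$, or all of these if there are fewer. Then
$$\mathbb E\,\mu\big(R\cap\mathrm{bad}(H)\big)\le \frac Nn+\frac{\mu(R)}{N^2}.$$

*Proof.* For (a), let $C$ be the constraint outside $P_{j-1}$ that the target ranks highest. If $C$ prefers a loser, then some constraint ranked above $C$ prefers the winner to that loser, and this constraint is in $P_{j-1}$. So $C$ is not barred, and each stage places at least one constraint as long as any remain. Now suppose that a total refinement prefers some loser to the winner, with the deciding constraint in stratum $j$. No member of $P_{j-1}$ distinguishes these two candidates. The datum therefore bars the deciding constraint after $P_{j-1}$, and so objects to $H$.

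For (b), draw a fresh datum $z$, and condition on $F_1,\dots,F_{j-1}$, which determine $P_{j-1}$. If $z$ bars a member $C$ of stratum $j$ after $P_{j-1}$, then $z$ is the only one among itself and the $r$ data of $F_j$ that does so. For a given $C$, symmetry bounds the probability of this by $1/(r+1)$. Summing over $C$ and $j$ gives $N^2/(r+1)\le N^3/n$.

For (c), first run (9) with an arbitrary list $Y$ of $k+1$ stored data. For each constraint $C$ that is barred at some stage by a member of $Y$, take the last such stage, and mark one member of $Y$ that bars $C$ at that stage. This member bars $C$ at all earlier stages too, since the sets $P_j$ grow. At most $N$ members are marked. By induction on the stages, deleting an unmarked member changes no stratum. Moreover, no member of $Y$ objects to the hierarchy built from $Y$. Hence at most $N$ of the $k+1$ members object to the hierarchy built from the other $k$.

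We may assume $\mu(R)>0$. Given that $|Z|=k$, the members of $Z$ are independent draws from $\mu$ conditioned on $R$. Add one more such draw. By the preceding paragraph and symmetry, it objects to $H$ with probability at most $N/(k+1)$. Now $|Z|=\min(X,N^3)$, where $X$ is binomial with parameters $n$ and $\mu(R)$, and
$$\mathbb E\frac1{X+1}=\frac{1-(1-\mu(R))^{n+1}}{(n+1)\mu(R)}\le\frac1{n\mu(R)}.$$
The expectation in (c) is therefore at most
$$N\mu(R)\Big(\frac1{n\mu(R)}+\frac1{N^3}\Big)=\frac Nn+\frac{\mu(R)}{N^2}.\qquad∎$$

Let $e_j$ be the probability, under $\mu$, that the grammar used by the Sieve in epoch $j$ errs. This is a random variable determined by the data of epoch $j-1$.

(15) LEMMA. In every environment, $\mathbb E\,e_j\le80N/2^j$.

*Proof.* In (10), let $R_1=\mathrm{bad}(H_0)$, and let $R_2$ be the set of inputs on which $\pi_0$ and $\pi_1$ disagree. By (14a), $R_2\subseteq\mathrm{bad}(H_0)\cup\mathrm{bad}(H_1)$. By (14b), applied to $H_1$ conditionally on $Z_1$,
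$$\mathbb E\,\mu(R_1)\le N^3/n,\qquad \mathbb E\,\mu(R_2)\le2N^3/n .$$

If the sieve grammar errs, then either $\pi_0$ and $\pi_1$ are both wrong, or they disagree and $\pi_2$ is wrong. The input thus lies in $R_1\cap\mathrm{bad}(H_1)$ or in $R_2\cap\mathrm{bad}(H_2)$. The data of step 2 are independent of $R_1$ and of the batches of step 3, and the data of step 4 are independent of $R_2$. So (14c) applies to both sets, and bounds their expected probabilities by $2N/n$ and $3N/n$.

If $r\ge1$, then $n=Nr\ge2^j/16$, so that $5N/n\le80N/2^j$. If $r=0$, then $2^j<8N$ and the claim is trivial. ∎

### 7.4 The Cost of Waiting

In what follows, the advisers' errors are counted up to and including the trial in which failure is declared, if there is one.

(16) LEMMA. Let $U=(Q+1)\tau$. In every environment, the expected total number of errors of the first adviser is at most $Q+1+80N(\log U+3)$.

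*Proof.* At most $Q+1$ errors occur while Block Demotion is ready. Let $u_j$ be the number of trials in epoch $j$ during which it is busy. By (13), $u_j\le\min(2^j,U)$ on every run.

Whether Block Demotion is busy in a trial, and which sieve grammar is in use, are both settled before that trial's input is drawn. The expected number of errors in busy trials is therefore $\sum_j\mathbb E[u_je_j]$. By (15),
$$\sum_{j\ge0}\mathbb E[u_je_j]\le80N\sum_{j\ge0}\min\big(1,\,U/2^j\big)\le80N(\log U+3).$$
This calculation does not require $u_j$ and $e_j$ to be independent. ∎

Since $\log U=O(h\log N)$, the bound in (16) is
$$O\Big(\frac{N^2\log N}{h}+Nh\log N\Big),$$
which for $h=\lceil\sqrt N\rceil$ is $O(N^{3/2}\log N)$.

### 7.5 Proof of Theorem (5)

Fix an epoch, cut short at failure if necessary, and let $A,B,D$ be the final values of the counters $a,b,d$. Every error of Patient CD raises the counter of the adviser she is following.

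She follows the first adviser only when $a\le b$ and $a\le d/\lambda$, so she makes at most $\min(A,\,B+1,\,D/\lambda+1)$ errors in doing so. She follows the second only when $b<a$ and $b\le d/\lambda$, which accounts for at most $\min(A,\,B,\,D/\lambda+1)$ errors. She follows the third only when $d<\lambda\min(a,b)$, which accounts for at most $\min(\lambda A,\,\lambda B,\,D)$ errors. Her number of errors in the epoch is therefore at most

(17) $\quad\min\big\{(\lambda+2)A,\ \ (\lambda+2)B+1,\ \ (1+2/\lambda)D+2\big\}.$

After a failure she makes at most $N(N-1)/2$ further errors, by (2). By (13), these contribute less than 1 to any expected error count.

For (5a), sum the first bound in (17) over all epochs, and apply (16).

For (5b), note that trials $t,\dots,2t$ lie within two epochs. In each, (15) gives $\mathbb E B\le2^j\,\mathbb E e_j\le80N$. Now use the second bound in (17).

For (5c), the first bound in (17) shows that epochs with $A=0$ contribute no errors. An epoch with $A>0$ contains an error of Block Demotion or a busy trial. Block Demotion makes at most $Q+1$ errors. At most $\log\tau+1$ epochs are shorter than $\tau$, and each of the at most $Q+1$ busy periods meets at most two of the other epochs. On every run, then, at most
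$$3(Q+1)+\log\tau+1=O(N^{3/2}\log N)$$
epochs have $A>0$. Sum the third bound in (17) over these epochs, and add the errors after failure. The values of $D$ and the errors after failure are all errors of Variationist EDCD, so together they number at most $N(N-1)/2$. Since $2/\lambda\le\delta$, the claim follows.

For (5d), the Sieve and Variationist EDCD compute their outputs with total rankings, and Block Demotion chooses among the candidates listed in step 2a of (8). The converging hierarchy is that of the EDCD component, by (2).

Finally, the learner is fast. Block Demotion uses polynomial memory by (13), and in a trial it performs either one polynomial-time evaluation or one elementary step. The Sieve stores $O(N^3)$ data and a bounded number of hierarchies, and all its operations on them take polynomial time. Variationist EDCD is fast. The only other state consists of a fixed number of counters, for the clock, the batches, and the scores. ∎

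## 8 Convergence Times

Boersma (2009, section 8) stresses that the number of data needed is a separate question from the number of errors, and investigates it by simulation. No distribution-free bound exists for the time needed to learn the language exactly, because an informative input can be arbitrarily rare. One can instead ask when the error rate falls below a given $\varepsilon$.

The bound in (2) guarantees an average error rate of at most $\varepsilon$ over trials $t,\dots,2t$ once $t$ is of order $N^2/\varepsilon$. By (5b), Patient CD achieves this in expectation once $t$ is of order $N/\varepsilon$, and by (4b) this order is optimal. The Sieve alone has error probability at most $160N/t$ at every trial $t$, by (15). These bounds do not depend on the number of inputs, the number of candidates, or the numbers of violations. The number of stored data does not grow as $\varepsilon$ shrinks.

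## 9 Earlier Uses of the Ingredients

Step 1 of (6) is a multiplicative update for "sleeping experts" or "specialists" (Blum 1997, Freund, Schapire, Singer, and Warmuth 1997). Replacing a large vote by a small committee is also familiar (Goldman, Rivest, and Schapire 1993, Riggle 2010, Hanneke, Livni, and Moran 2021). The additional ingredient in (12) is the debt rule, together with the induction showing that blocks of length $2h$ suffice in every stratum.

Procedure (9) is Tesar and Smolensky's RCD with a fresh batch for each stratum. The three-way construction in (10) follows Schapire's (1990) filtering and, more closely, Simon's (2015) majority vote, which led to Hanneke's (2016) optimal bounds for binary classification. The deletion argument in (14c) is the standard one for small determining subsets (Gärtner and Welzl 2001, Bousquet, Hanneke, Moran, and Zhivotovskiy 2020). Step 2 of (11) is a weighted form of the usual follow-the-leader rule.

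Pitt (1989) observed that a learner can obtain polynomial update times simply by postponing her computations. Postponement by itself gives no useful error bound, because the learner goes on erring while she waits. Lemma (16) bounds this cost: on random data, waiting for $U$ trials costs only $O(N\log U)$ expected errors. Applied to a vote over all $N!$ rankings, even this would give a bound worse than (2). The improvement needs the short blocks of (12) as well.

## 10 Implications and Limitations

The result carries over to Rivest's (1987) decision lists over $v$ Boolean variables. Treat the two labels as candidates, and each of the $4v+2$ rules (a literal or the constant "true," paired with a label) as a constraint that prefers its label whenever it applies. A decision list, extended by the unused rules, is then a total ranking. Theorem (5) gives a fast learner with $O(v^{3/2}\log v)$ expected errors on independent examples from any fixed distribution. The classical polynomial-time bound for lists of unrestricted length is $O(v^2)$ (see Klivans and Servedio 2006).

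There are three limitations. First, the subquadratic bound for a fast learner is an expectation over independent draws from a fixed distribution. For arbitrarily ordered data, (5c) remains quadratic. Second, Patient CD is not error-driven in the strict sense, since she learns from data that she handles correctly and keeps computing between errors. Her work in each trial is polynomial, but the background computation may take $2^{O(\sqrt N\log N)}$ steps altogether. Until it pays off, the Sieve is what keeps the error count down. Third, the constants have not been optimized, and I claim no advantage over EDCD for the small constraint sets of Boersma's simulations.

## 11 Conclusion

For languages generated by a total ranking, with explicit tableaux drawn independently from a fixed distribution, the expected number of errors of Variationist EDCD can come arbitrarily close to $N(N-1)/2$. In every such environment, Patient CD makes $O(N^{3/2}\log N)$ expected errors, with polynomial work per datum and an error rate of optimal order. All her outputs stay within factorial typology, so the continuity between child and adult language that Boersma emphasizes is preserved.

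Two questions remain. One is whether a fast learner can approach the lower bound $\Omega(N\log N)$ on random data. The other is whether a fast learner can achieve any exponent below 2 when the order of the data is arbitrary.
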